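\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline s}
\newcommand{\os}{\overline s}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\BR}{\mathsf{BayesRisk}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\normal}{\mathsf N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
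\newcommand{\nrmp}[1]{|\!|\!|#1|\!|\!|}

\title{Transformers as Optimal Statisticians:\\ Bayes and Minimax In-Context Learning with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression with an unknown noise level is a basic test of whether a transformer can adapt its learning algorithm to its prompt. For $N$ examples in dimension $d$ and a mixture of $K$ noise levels, Bai, Chen, Wang, Xiong and Mei constructed a transformer with $\cO(\log N)$ layers and $\cO(K)$ heads whose risk is within $\tO(N^{-1/3})$ of the Bayes risk. We show that the same architecture can close this gap. For an arbitrary prior on a fixed range of noise levels and $N\asymp d$, excess risk $N^{-c}$ is attainable for every constant $c$, either with $\cO(\log N)$ layers and $\cO(1)$ heads, or with $\cO(\log\log N)$ layers and $\cO(\log N)$ heads. In general, excess risk $\eps$ takes $\cO(\log\log(Nd/\eps))$ layers, and we prove that the dependence on $\eps$ is optimal.

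We then consider all noise levels simultaneously. Given \emph{any} prediction algorithm, a transformer of the same size does at least as well, up to $\eps$, at every noise level. Transformers therefore attain the minimax regret against an oracle that knows the noise. We determine this regret up to universal constants for all $N$ and $d$: for noise variances up to $\os\ge1$, it is of order $(N+d)^{-1}\min\{1,(\os d/N)^2\}$. Finally, empirical risk minimization on $n$ pretraining sequences has excess risk $\tO(d^2/n)$ when $N\asymp d$.
\end{abstract}

\section{Introduction}

A transformer performs \emph{in-context learning} (ICL) when it predicts a new label from examples placed in its prompt, with its weights held fixed. Regression problems have become a standard setting for studying this ability~\cite{garg}. Bai et al.~\cite{bai} showed that one transformer can choose among several regression algorithms according to the prompt. Their central statistical application is a Gaussian linear model whose noise level is one of $K$ values. Their transformer fits $K$ ridge regressions to part of the prompt and compares them on the rest. For $N\ge d/10$, it comes within $\tO((\log K/N)^{1/3})$ of the Bayes risk of the mixture, and also of the Bayes risk at each noise level~\cite[Theorems 17 and I.1]{bai}.

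The exponent $1/3$ comes from balancing the two parts of the split. The Bayes predictor needs no split, but it weights the ridge predictors by marginal likelihoods that contain a $d\times d$ determinant, an obstacle pointed out in~\cite[Appendix I.2]{bai}. We therefore ask:
\begin{center}
\emph{Can a small transformer adapt to the noise level as well as an unrestricted algorithm can?}
\end{center}
We show that it can, {\bf for every prior, and also at all noise levels simultaneously}. The architecture and the data model are those of~\cite{bai}. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccccc}
\toprule
& Layers & Heads & Token dim. & MLP width & Excess Bayes risk & Worst-case regret\\
\midrule
Bai et al.~\cite{bai} & $\log N$ & $K$ & $Kd$ & $K^2$ & $\tO(N^{-1/3})$ & $\tO(N^{-1/3})$\\
This work, narrow & $\log N$ & $1$ & $d$ & $\min\{K,N\}$ & $N^{-c}$ & $1/N$\\
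This work, shallow & $\log\log N$ & $\log N$ & $d\log N$ & $\min\{K,N\}$ & $N^{-c}$ & $1/N$\\
\bottomrule
\end{tabular}
\caption{\small Orders of magnitude for $N\asymp d$ and a fixed range of noise levels. The constant $c$ is arbitrary, and we allow $K=\infty$. Our last two columns come from Theorem~\ref{thm:bayes} and Corollary~\ref{cor:regret}, which use different weights. The regret $1/N$ is optimal among all algorithms, already for $K=2$.}
\label{tab}
\end{table}

\paragraph{Summary of contributions and paper outline}
\begin{itemize}
\item We construct transformers that approximate the exact Bayes predictor to any accuracy, for any prior on the noise level (Section~\ref{sec:bayes}). The bounds on layers, heads and token dimension do not involve $K$. The depth is logarithmic in the inverse of the smallest noise variance, where the earlier bound was linear.
\item We prove that order $\log\log(1/\eps)$ layers are necessary for small excess risk $\eps$ (Section~\ref{sec:depth}). The matching construction stores one candidate noise level per token and evaluates log-determinants by attention (Section~\ref{sec:mechanism}).
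\item We prove that these transformers match the whole risk function of any algorithm up to $\eps$ (Section~\ref{sec:complete}).
\item We find the minimax regret of adapting to the noise, with no logarithmic loss and no dependence on the smallest noise level (Section~\ref{sec:regret}).
\item We give a pretraining bound that tends to zero as the number of sequences grows, at fixed $N$ (Section~\ref{sec:pretrain}).
\end{itemize}

\paragraph{Scope}
As in~\cite{bai}, we use ReLU attention and exact arithmetic, and we do not analyze gradient-based training. Our weights are polynomially bounded, but by a larger polynomial than in~\cite{bai}. Our bound on the number of heads grows logarithmically with the ratio of the largest to the smallest noise level.

\subsection{Related work}

\paragraph{In-context learning with unknown noise}
The closest work is~\cite{bai}. Vladymyrov et al.~\cite{vlad} study the mixed-noise problem experimentally for linear transformers, and prove adaptation to two noise levels as $N\to\infty$. Li and Simchi-Levi~\cite{li} combine ridge experts in context, using a penalized likelihood in place of the exact marginal likelihood. We know of no earlier improvement of the $N^{-1/3}$ guarantee for transformers of polynomial size when $N\asymp d$.

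\paragraph{Transformers and Bayesian inference}
Wakayama and Suzuki~\cite{waka} show that the posterior identifies well-separated task families exponentially fast. Their approximation bound for the Bayes predictor needs a number of features exponential in $d$. Ma et al.~\cite{ma} obtain adaptive rates for pretrained transformers through the posterior. Kang et al.~\cite{kang} construct the predictive distribution of Gaussian process regression with a given noise variance. Yan et al.~\cite{yan} implement a normal approximation of the posterior in dimension $o(N^{1/3})$. For Poisson empirical Bayes, Cannella et al.~\cite{cannella} connect pretraining to minimax regret through least favorable priors, assuming that the transformer approximates the Bayes rule. We use the same connection, and prove the approximation with explicit size bounds in our model.

\paragraph{Depth}
Transformers can solve a linear system in $\cO(\log\kappa+\log\log(1/\eps))$ layers by Newton-type iterations, where $\kappa$ is the condition number~\cite{fu,giannou,vlad}. We use such an iteration as a subroutine. Gatmiry et al.~\cite{gatmiry} give depth lower bounds in terms of $\kappa$. Our lower bound concerns the accuracy, on average over Gaussian prompts.

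\paragraph{Empirical Bayes}
A cost of order $1/N$ for estimating one variance component is classical for equal variances~\cite{efron}, and holds asymptotically for bounded unequal variances~\cite{prasad}. Dicker~\cite{dicker} studies adaptive ridge regression in growing dimension. Our regret bound holds in finite samples, uniformly over the aspect ratio and down to vanishing noise. In particular it covers nearly singular designs with $N\approx d$.

\paragraph{Techniques}
Section~\ref{sec:complete} is a quantitative version of Wald's complete class argument~\cite{wald}. We reduce priors to few atoms by moment matching~\cite{richter}, and compute an approximate maximum by adapting the selection layer of~\cite[Proposition H.2]{bai}. The depth lower bound counts pieces along a line, as in~\cite{telgarsky,yarotsky}. The pretraining bound uses the standard fast-rate analysis of least squares.

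\section{Preliminaries}

We write $t_+=\max\{t,0\}$ and $\|\cdot\|$ for the Euclidean or operator norm. The constants $c,C$ and those in $\cO(\cdot)$ are universal, except where we say that some parameters are fixed.

\subsection{Transformers}

\begin{definition}[Transformer~\cite{bai}]
A layer acts on tokens $h_1,\dots,h_{N+1}\in\R^D$ by $M$ attention heads followed by an MLP of width $D'$:
\[
\tilde h_i=h_i+\frac1{N+1}\sum_{m=1}^M\sum_{j=1}^{N+1}\ip{Q_mh_i}{K_mh_j}_+V_mh_j,
\qquad h_i'=\tilde h_i+W_2(W_1\tilde h_i)_+ .
\]
Here $Q_m,K_m,V_m\in\R^{D\times D}$ and $W_1,W_2^\top\in\R^{D'\times D}$. A transformer $\theta$ is a composition of $L\ge1$ layers. Its norm $\nrmp\theta$ is the maximum over layers of $\max_m\{\|Q_m\|,\|K_m\|\}+\sum_m\|V_m\|+\|W_1\|+\|W_2\|$.
\end{definition}

\subsection{In-context learning with unknown noise}

Fix $0<\us\le1\le\os$. For a noise variance $s\in[\us,\os]$, let $\P_s$ be the law of
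\[
w_\star\sim\normal(0,I_d/d),\qquad x_i\sim\normal(0,I_d),\qquad y_i=\ip{w_\star}{x_i}+\normal(0,s),\qquad i\le N+1,
\]
with all draws independent. For a prior $\Lambda$ on $[\us,\os]$, let $\P_\Lambda=\int\P_s\,d\Lambda(s)$. The prompt consists of $\cD=(X,y)\in\R^{N\times d}\times\R^N$ and $x_{N+1}$. A \emph{predictor} is a measurable function of the prompt.

The input tokens are $h_i=[x_i;t_iy_i;0_{D-d-3};1;t_i]$, where $t_i=1\{i\le N\}$. The \emph{raw output} of the transformer is coordinate $d+1$ of its last token. Its \emph{prediction} $\hat y$ is the raw output after applying $\clip_R$, the projection onto $[-R,R]$. The radius $R$ is part of the construction.

\paragraph{Bayes predictors}
Put $\Sigma=X^\top X/d$, $G=XX^\top/d$ and $b=X^\top y/d$. Given $X$, the vector $y$ has law $\normal(0,G+sI)$ under $\P_s$. Call its density $p_s$. The posterior means of $y_{N+1}$ under $\P_s$ and $\P_\Lambda$ are
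\begin{equation}\label{eq:bayes}
f_s=\ip{x_{N+1}}{w_s},\quad w_s=(\Sigma+sI)^{-1}b=\tfrac1dX^\top(G+sI)^{-1}y,
\qquad f_\Lambda=\frac{\int f_sp_s\,d\Lambda(s)}{\int p_s\,d\Lambda(s)}.
\end{equation}
Let $\Risk_s(f)=\frac12\E_s(f-y_{N+1})^2$ and $\BR_s=\Risk_s(f_s)$, and use the same notation with $\Lambda$ in place of $s$. Our two criteria are the \emph{excess Bayes risk} and the \emph{regret}:
\[
\Risk_\Lambda(f)-\BR_\Lambda=\tfrac12\E_\Lambda(f-f_\Lambda)^2,\qquad
\Reg_s(f):=\Risk_s(f)-\BR_s=\tfrac12\E_s(f-f_s)^2 .
\]

\paragraph{Size bounds}
For an accuracy $\eps\in(0,1)$, set
\[
U=3\sqrt{Nd\,\os/\us},\qquad \iota=\log(U/\eps),\qquad J=(1+\iota/N)\log(e\os/\us).
\]
For a fixed noise range, $J=\cO(1)$ whenever $N\ge d/10$ and $\eps\ge e^{-N}$. In the next definition, the integer $P\in[1,\iota]$ trades depth for width.

\begin{definition}[Size]
For $K\in\mathbb N\cup\{\infty\}$, a transformer has \emph{size $(\eps,P,K)$} if
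\[
L=\cO\big(\log(\iota/\us)+\iota/P\big),\quad M=\cO(JP),\quad D=\cO(JPd),\quad D'=\cO(\min\{K,N\}+J),\quad \nrmp\theta\le e^{\cO(\iota)}.
\]
\end{definition}
Replacing $\eps$ by $(\eps/U)^{C}$ with $C\ge1$ changes only the constants in this definition.

\section{Bayes-optimal in-context learning}\label{sec:three}

\subsection{Arbitrary priors and arbitrary accuracy}\label{sec:bayes}

Our first result needs no relation between $N$ and $d$, and no regularity of the prior (proof in Appendix~\ref{app:construction}).

\begin{theorem}[Bayes-optimal ICL]\label{thm:bayes}
Let $N,d\ge1$, and let $\Lambda$ be any prior on $[\us,\os]$, with $K\le\infty$ support points. For every $\eps\in(0,1)$ and every integer $P\in[1,\iota]$, there is a transformer of size $(\eps,P,K)$ with
\[
\Risk_\Lambda(\hat y)\le\BR_\Lambda+\eps .
\]
\end{theorem}

The choices $P=1$ and $P=\lfloor\iota\rfloor$, with $\eps=N^{-c}$, give the two rows of Table~\ref{tab}. In the setting of that table, $\eps=e^{-N}$ is attainable with $\cO(\log N)$ layers and $\cO(N)$ heads. For comparison, \cite[Theorem I.1]{bai} uses $\cO(\us^{-1}\log(N/\us))$ layers for excess risk $\tO(\os\,\us^{-1/3}(\log K/N)^{1/3})$.

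\subsection{Optimality of the depth}\label{sec:depth}

The doubly logarithmic depth is necessary even when the noise is known (proof in Appendix~\ref{app:depth}).

\begin{theorem}[Depth lower bound]\label{thm:depth}
Let $\Lambda$ be the point mass at $s=1$. Suppose that a transformer, with any token dimension, weights and clipping radius, has excess Bayes risk at most $\eps\in(0,1)$. Then
\[
\log(1/\eps)\le C\,4^L\log\big(2Nd(1+M+D')\big).
\]
\end{theorem}

Fix the noise range, let $\eps\le\exp(-\log^2(2Nd))$, and allow $M,D'$ polynomial in $N,d,\iota$. Theorem~\ref{thm:depth} gives $L\ge\frac12\log_4\log(1/\eps)-\cO(1)$. In this regime, the depth needed for the worst prior is therefore $\Theta(\log\log(1/\eps))$ as $\eps\to0$. We do not claim a matching lower bound for polynomially small $\eps$.

\subsection{Mechanism: In-context model averaging}\label{sec:mechanism}

All our transformers come from the following result (proof in Appendix~\ref{app:construction}).

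\begin{proposition}[Computing the posterior mean]\label{prop:main}
In the setting of Theorem~\ref{thm:bayes}, there is a transformer of size $(\eps,P,K)$ with the following property. With $\P_\Lambda$-probability at least $1-\eps$, its raw output is within $\eps$ of $f_\Lambda$, and all its hidden states have norm $e^{\cO(\iota)}$.
\end{proposition}

The construction evaluates~\eqref{eq:bayes} directly, using three ideas.

\paragraph{One hypothesis per token}
Moment matching reduces $\Lambda$ to $\cO(N+\iota)$ atoms in each dyadic interval of variances. The tokens compute their ranks by the first coordinate of $x_i$, and each token looks up the atoms assigned to its rank. The posterior is then stored along the sequence. This removes $K$ from the number of heads and the token dimension.

\paragraph{Shared matrix computations}
Write $s=\mu(1-\rho)$ with $0\le\rho\le1/2$, and let $E=\mu(\Sigma+\mu I)^{-1}$. Since $\Sigma+sI=(\Sigma+\mu I)(I-\rho E)$ and $0\preceq E\preceq I$,
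\begin{equation}\label{eq:series}
(\Sigma+sI)^{-1}=\frac1\mu\sum_{j\ge1}\rho^{j-1}E^j,\qquad
\log\frac{\det(\Sigma+sI)}{\det(\Sigma+\mu I)}=-\sum_{j\ge1}\frac{\rho^j}{j}\tr E^j .
\end{equation}
One inversion and $\cO(\iota)$ matrix powers thus serve all atoms in a dyadic interval.

\paragraph{Traces by attention}
Four ReLU heads let a token attend only to itself. This gives inner products within a token, and summing these over the sequence gives the traces in~\eqref{eq:series}.

\section{Optimal adaptation to the noise level}\label{sec:four}

We now drop the prior and ask for one transformer that performs well at every $s$ in a nonempty set $\cS\subseteq[\us,\os]$.

\subsection{Matching an arbitrary algorithm}\label{sec:complete}

\begin{theorem}[Transformers form an $\eps$-complete class]\label{thm:complete}
For every predictor $f$, every $\eps\in(0,1)$ and every integer $P\in[1,\iota]$, there is a transformer of size $(\eps,P,|\cS|)$ with
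\[
\Risk_s(\hat y)\le\Risk_s(f)+\eps\qquad\text{for all }s\in\cS .
\]
\end{theorem}

The proof is in Appendix~\ref{app:complete}. The competitor $f$ may use cross-validation, maximum likelihood, or unlimited computation. In particular, transformers come within $\eps$ of the exact minimax regret
\[
\Reg^\star(\cS)=\inf_f\sup_{s\in\cS}\Reg_s(f).
\]

\subsection{The minimax regret}\label{sec:regret}

We next determine how large this quantity can be (proof in Appendix~\ref{app:regret}).

\begin{theorem}[Minimax regret]\label{thm:regret}
For $N,d\ge1$, let
\[
\psi=\frac1{N+d}\min\Big\{1,\Big(\frac{\os d}N\Big)^2\Big\}.
\]
Every $\cS\subseteq[\us,\os]$ satisfies $\Reg^\star(\cS)\le C\psi$. If $\us\le1/2$, some two-point set $\cS\subset[1/2,\os]$ satisfies $\Reg^\star(\cS)\ge c\psi$.
\end{theorem}

Combining this with Theorem~\ref{thm:complete} at $\eps=\psi$, for which $\iota=\cO(\log U)$, gives the following.

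\begin{corollary}[Rate-optimal adaptation in context]\label{cor:regret}
For each admissible $P$, a transformer of size $(\psi,P,|\cS|)$ satisfies
\[
\Risk_s(\hat y)\le\BR_s+C\psi\le\BR_s+\frac C{N+d}\qquad\text{for all }s\in\cS .
\]
\end{corollary}

This replaces the rate $\tO(\os\,\us^{-1/3}(\log K/N)^{1/3})$ of~\cite[Theorem I.1]{bai} by the optimal one. The last bound does not depend on the number of noise levels or on their range.

The upper bound in Theorem~\ref{thm:regret} is proved without constructing an estimator of $s$. We compare the true $s$ with a posterior draw $s'$. Whitening $y$ with either value gives a standard Gaussian vector, and we show that this forces $w_s$ and $w_{s'}$ to be close.

\section{Analysis of pretraining}\label{sec:pretrain}

We use the pretraining procedure of~\cite[Section 5]{bai}. Draw $n\ge2$ independent prompts with test labels from $\P_\Lambda$, and fix $\xi\in(0,1)$. Consider all transformers obeying the size bounds of Proposition~\ref{prop:main} for $(\eps,P)=(1/n,1)$. As in~\cite{bai}, tokens are projected onto a ball at the input and after each layer. We take its radius to be $e^{C\iota}$, and clip the output at $R=C\sqrt{\os}\log(n/\xi)$. Let $\hat f$ minimize the empirical square loss over this class.

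\begin{theorem}[Pretraining to the Bayes risk]\label{thm:pretrain}
With probability at least $1-\xi$,
\[
\Risk_\Lambda(\hat f)-\BR_\Lambda\le\tO\Big(\frac{\os\,(d^2+d\min\{K,N\})}n\Big),
\]
where $\tO$ hides powers of $\log(Un/\xi)$.
\end{theorem}

The proof is in Appendix~\ref{app:pretrain}. For a fixed noise range and $N\asymp d$, the bound is $\tO(d^2/n)$ for every prior. The corresponding bound in~\cite[Theorem 23]{bai} is $\tO(\sqrt{K^3d^2/n}+N^{-1/3})$.

\section{Conclusion}

In the Gaussian linear model with unknown noise, small transformers match every statistical procedure up to an arbitrarily small error. The remaining cost of adaptation is information-theoretic, and is of order $1/N$ in the worst case when $N\asymp d$. Three questions are left open: whether $\log\log N$ layers are necessary for polynomial accuracy, whether the same size bounds hold for softmax attention, and whether gradient-based training finds such predictors.

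\appendix

\section{Technical tools}

Let $g_1,\dots,g_N\ge0$ be the eigenvalues of $G$, and let $z_i$ be the coordinates of $y$ in an orthonormal eigenbasis. Given $X$, the $z_i$ are independent $\normal(0,g_i+s)$ under $\P_s$. By~\cite[Theorem 6.1]{wainwright}, each of the bounds
\begin{equation}\label{eq:spectrum}
\lambda_{\max}(\Sigma)\le(\sqrt N+\sqrt d+t)^2/d,\qquad \lambda_{\min}(\Sigma)\ge(\sqrt N-\sqrt d-t)_+^2/d
\end{equation}
fails with probability at most $e^{-t^2/2}$.

\begin{lemma}[Envelope and clipping]\label{lem:clip}
Let $W=\|x_{N+1}\|\|y\|/\sqrt{\us}$. For every prior $\Lambda$ on $[\us,\os]$, including point masses, $|f_\Lambda|\le W$ and $\E_\Lambda W^4\le U^4$. If $|h|\le W$ and $\P_\Lambda(|g-h|>\delta)\le\delta\le1$, then $R=U\delta^{-1/4}$ gives
\[
\|\clip_R(g)-h\|_{L^2(\P_\Lambda)}\le4U\delta^{1/4}.
\]
\end{lemma}
\begin{proof}
We have $\|w_s\|\le\|y\|\max_i\sqrt{g_i/d}/(g_i+s)\le\|y\|/\sqrt s$. So $|f_s|\le W$, and $f_\Lambda$ is an average of the $f_s$. Also $\E\|x_{N+1}\|^4\le3d^2$ and $\E_s\|y\|^4\le3N^2\E(\|w_\star\|^2+s)^2\le18N^2\os^2$, which gives the moment bound. Finally, $\|\clip_Rg-\clip_Rh\|_{L^2}\le\delta+2R\sqrt\delta$ and $\|\clip_Rh-h\|_{L^2}\le\|W1\{W>R\}\|_{L^2}\le U^2/R$.
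\end{proof}

\begin{lemma}[Continuity in the noise]\label{lem:cont}
For $s<s'$, the laws of the prompt under $\P_s$ and $\P_{s'}$ are within total variation distance $\sqrt{N/8}\,(s'-s)/s$. If $s'-s\le\tau^2\us/\sqrt N$ with $\tau\le1$, then every predictor with $|h|\le W$ satisfies $|\Reg_s(h)-\Reg_{s'}(h)|\le6U^2\tau$.
\end{lemma}
\begin{proof}
Let $a_i=(s'-s)/(g_i+s)$. Given $X$, the Kullback--Leibler divergence of $p_{s'}$ from $p_s$ is $\frac12\sum_i(a_i-\log(1+a_i))\le\frac14\sum_ia_i^2$. Pinsker's inequality gives the first claim.

Since $w_s-w_{s'}=(s'-s)(\Sigma+s'I)^{-1}w_s$, we have $|f_s-f_{s'}|\le\tau^2W$. Replacing $f_s$ by $f_{s'}$ in $\frac12\E_s(h-f_s)^2$ thus costs at most $2U^2\tau^2$. Replacing $\P_s$ by $\P_{s'}$ then costs at most $2\int W^2|d\P_s-d\P_{s'}|\le2(2U^4\cdot2\tau^2)^{1/2}$, by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Chi-square sums along a monotone path]\label{lem:path}
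Let $\mathcal C\subset[0,\infty)^N$ be a compact continuous path that starts at $0$ and is nondecreasing in every coordinate. For $\xi\sim\normal(0,I_N)$, the variable
\[
H=\sup_{u\in\mathcal C}\Big(\Big|\sum_iu_i(\xi_i^2-1)\Big|-\frac18\|u\|^2\Big)_+
\]
satisfies $\E H^2\le C$.
\end{lemma}
\begin{proof}
If $0\le u\le v$ coordinatewise, then $\|v-u\|^2\le\|v\|^2-\|u\|^2$. We can therefore parametrize the path by $t=\|u\|^2$, keeping it constant after its endpoint. Let $Y(t)=\sum_iu_i(t)(\xi_i^2-1)$. The Marcinkiewicz--Zygmund inequality gives $\|Y(t)-Y(t')\|_{L^6}\le C\|u(t)-u(t')\|\le C|t-t'|^{1/2}$. Summing the largest increments over the dyadic partitions of $[0,T]$ gives
\[
\Big\|\sup_{t\le T}|Y(t)|\Big\|_{L^6}\le C\sum_{j\ge0}2^{j/6}(2^{-j}T)^{1/2}\le C\sqrt T .
\]
Now take expectations in $H^2\le\sup_{t\le1}Y(t)^2+\sum_{j\ge0}(2^j/8)^{-4}\sup_{t\le2^{j+1}}Y(t)^6$. The $j$-th term contributes $\cO(2^{-j})$.
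\end{proof}

\section{Proofs for Section~\ref{sec:three}}

Let $A=1+\lfloor\log_2(\os/\us)\rfloor$, and let $\mu_a=2^{-a}\os\ge\us$ for $0\le a<A$. The \emph{cells} $(\mu_a/2,\mu_a]\cap[\us,\os]$ partition $[\us,\os]$.

\subsection{Reducing the prior to few atoms}

\begin{lemma}\label{lem:atoms}
For every prior $\Lambda$ with $K$ support points and every $\delta\in(0,1)$, there is a prior $\Lambda'$ supported on at most $\min\{K,C(N+\log(U/\delta))\}$ points in each cell, such that $\P_\Lambda(|f_\Lambda-f_{\Lambda'}|>\delta)\le\delta$.
\end{lemma}
\begin{proof}
Let $\|\cdot\|_1$ be the $L^1$ norm for the product of the law of $(X,x_{N+1})$ and Lebesgue measure in $y$. Fix a cell with right endpoint $\mu$, and put $s=\mu(1-\rho)$. For each prompt, $p_s$ and $f_s$ extend holomorphically to $|\rho|<1$.

For $|\rho|\le3/4$, the numbers $v_i=g_i+s$ satisfy $\operatorname{Re}v_i\ge|v_i|/2$ and $|v_i|\ge g_i+\mu/4\ge\sqrt{g_i\mu}$. The second bound gives $|f_s|\le W$. The function $|p_s|$ is $\prod_i(|v_i|/\operatorname{Re}v_i)^{1/2}\le2^{N/2}$ times a centered Gaussian density, with variances $|v_i|^2/\operatorname{Re}v_i\le4(g_i+\mu)$. Hence $\|p_s\|_1$ and $\|f_sp_s\|_1$ are at most $2^{N/2+1}U$.

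By Cauchy's formula and Fubini's theorem, the $j$-th Taylor coefficients in $\rho$ of these two functions have $L^1$ norm at most $2^{N/2+1}U(4/3)^j$. For $0\le\rho\le1/2$, the terms of degree at least $k$ therefore sum to at most $6\cdot2^{N/2}U(2/3)^k$ in $L^1$.

Richter's theorem~\cite{richter} says that the integrals of $k$ integrable functions against a finite positive measure can be reproduced by a positive measure on at most $k$ points of the same space. Apply it to $1,\rho,\dots,\rho^{k-1}$ in each cell with more than $k$ support points, and leave the other cells unchanged. This defines $\Lambda'$. Writing $p_\Lambda=\int p_s\,d\Lambda$, we get
\[
\max\big\{\|p_\Lambda-p_{\Lambda'}\|_1,\ \|f_\Lambda p_\Lambda-f_{\Lambda'}p_{\Lambda'}\|_1\big\}\le\eta:=12\cdot2^{N/2}U(2/3)^k .
\]
Since $|f_\Lambda-f_{\Lambda'}|p_\Lambda\le|f_\Lambda p_\Lambda-f_{\Lambda'}p_{\Lambda'}|+W|p_\Lambda-p_{\Lambda'}|$, we have $\E_\Lambda[|f_\Lambda-f_{\Lambda'}|/(1+W)]\le2\eta$. By Markov's inequality,
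\[
\P_\Lambda(|f_\Lambda-f_{\Lambda'}|>\delta)\le\P_\Lambda(1+W>4U/\delta)+8U\eta/\delta^2\le\delta/2+8U\eta/\delta^2 .
\]
Some $k=\cO(N+\log(U/\delta))$ makes this at most $\delta$.
\end{proof}

\subsection{Operations available to a transformer}

A \emph{register} is a block of coordinates of the tokens. Each token contains a constant $1$, so affine functions of a token are linear. An MLP of width $\cO(k+1)$ computes any continuous, vector-valued, piecewise linear function of one scalar with $k$ breakpoints.

\begin{lemma}[Attention primitives]\label{lem:prim}
Let $a_i,b_i,v_i$ be affine functions of $h_i$, where $a_i,b_i$ have a common dimension at most $D-3$. Suppose that $|\ip{a_i}{b_j}|\le B$ for all $i,j$, and that $|x_{i1}-x_{j1}|\ge\gamma$ for $i\ne j$. Then at most four heads can add any one of
\[
\sum_j\ip{a_i}{b_j}_+v_j,\qquad\sum_j\ip{a_i}{b_j}v_j,\qquad\sum_{j:\,x_{j1}<x_{i1}}v_j,\qquad\ip{a_i}{b_i}v_i
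\]
to a register of every token $i$. The weights are polynomially bounded in $N$, $B$, $1/\gamma$ and the norms of the affine maps.
\end{lemma}
\begin{proof}
Absorb the factor $1/(N+1)$ into the value matrices. The first expression is one head, and the second follows from $t=t_+-(-t)_+$. Put $\Delta=(x_{i1}-x_{j1})/\gamma$ and $q=\ip{a_i}{b_j}$. Checking the cases $\Delta=0$, $\Delta\ge1$ and $\Delta\le-1$ gives $\Delta_+-(\Delta-1)_+=1\{x_{j1}<x_{i1}\}$ and
\[
(q+2B\Delta+B)_+-(2B\Delta+B)_+-(q+2B\Delta-B)_++(2B\Delta-B)_+=q\,1\{i=j\}.
\]
Each argument is an inner product of an affine function of $h_i$ with one of $h_j$.
\end{proof}

We call the last primitive a \emph{local product}. With $a_i=b_i=1$ it adds any affine function of the token, so registers can be erased and reused. In $\cO(1)$ layers, every token can obtain
\begin{equation}\label{eq:broadcast}
\bar x_i=t_ix_i,\qquad b=\frac1d\sum_j(t_jy_j)x_j,\qquad\|y\|^2=\sum_j(t_jy_j)^2,\qquad x_{N+1}=\sum_j(1-t_j)x_j .
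\end{equation}
For a fixed polynomial $p$, write $p(t)=p(0)+t\,p_1(t)$. A register \emph{represents} $p(\Sigma)$ if it holds $r_i^p=p_1(\Sigma)x_i$ at each token $i$. The constant $p(0)$ is kept in the weights. The input represents $\Sigma$, and the zero register represents $I$.

\begin{lemma}[Matrix arithmetic]\label{lem:matrix}
Suppose that $p(\Sigma)$ and $q(\Sigma)$ are represented. Then $\cO(1)$ primitives suffice to represent their product or a fixed linear combination. They also suffice to give every token the numbers $\tr p(\Sigma)$, $\ip b{p(\Sigma)b}$ and $\ip{x_{N+1}}{p(\Sigma)b}$.
\end{lemma}
\begin{proof}
Linear combinations are affine operations. Since $\frac1d\sum_jx_j\bar x_j^\top=\Sigma$, we have
\begin{gather*}
r_i^{pq}=p(0)r_i^q+q(0)r_i^p+\frac1d\sum_j\ip{r_i^q}{\bar x_j}r_j^p,\\
\tr p(\Sigma)=d\,p(0)+\frac1d\sum_j\ip{\bar x_j}{r_j^p},\qquad
p(\Sigma)b=p(0)b+\frac1d\sum_j\ip b{\bar x_j}r_j^p .
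\end{gather*}
The trace is a local product followed by a sum over tokens. The two inner products with $p(\Sigma)b$ are local products.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:main} and Theorem~\ref{thm:bayes}}\label{app:construction}

Call a quantity \emph{moderate} if its magnitude is $e^{\cO(\iota)}$. Take $\Lambda'$ from Lemma~\ref{lem:atoms} with $\delta=\eps/2$. Let $K'$ be its number of atoms, and let $n_0$ be the largest number in one cell. It suffices to compute $f_{\Lambda'}$ within $\eps/2$ on an event of probability at least $1-\eps/2$.

\paragraph{The good event.}
Let $\beta$ and $\alpha$ be the upper and lower bounds in~\eqref{eq:spectrum} for $t=\sqrt{2\log(12/\eps)}$. We work on the event
\[
\alpha I\preceq\Sigma\preceq\beta I,\qquad \|y\|^2+\sum_{i\le N+1}\|x_i\|^2\le\frac{6U^2}\eps,\qquad\min_{i\ne j}|x_{i1}-x_{j1}|\ge\gamma:=\frac\eps{6(N+1)^2}.
\]
Each condition fails with probability at most $\eps/6$, by~\eqref{eq:spectrum}, Markov's inequality and a union bound, respectively.

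Let $\kappa=(\beta+\us)/(\alpha+\us)$. If $\sqrt N\ge2(\sqrt d+t)$, then $\kappa\le9$. Otherwise $\beta\le9(1+t)^2$. In both cases $\kappa=\cO(\iota/\us)$.

By the Woodbury and Sylvester identities, $\log p_s$ equals
\begin{equation}\label{eq:loglik}
\cL(s)=-\frac{N-d}2\log s-\frac12\log\frac{\det(\Sigma+sI)}{\det(\Sigma+\os I)}-\frac{\|y\|^2-d\ip b{(\Sigma+sI)^{-1}b}}{2s}
\end{equation}
up to a term that does not depend on $s$. On the good event, $|\cL(s)|$ and $|f_s|$ have a deterministic moderate bound $B_0$, uniformly on $[\us,\os]$. Set $\eta=e^{-C_1\iota}$ for a large universal constant $C_1$ chosen at the end, and set $B_1=2B_0+3+\log(K'/\eta)$. Let $m=\cO(\iota)$ be a multiple of $P$ that is large enough for Steps 3 and 5.

\paragraph{Step 1: Assign atoms to tokens.}
Give each token $\lceil n_0/N\rceil$ \emph{slots} for each cell, so $\cO(J)$ slots in all. An \emph{entry} is a pair of a token and a slot. The third primitive computes the rank $\#\{j:x_{j1}<x_{i1}\}$, which takes each value in $\{0,\dots,N\}$ once. Assign the atoms of each cell to distinct entries in the slots of that cell, using only ranks below $\min\{n_0,N\}$. Give each remaining entry of cell $a$ the variance $\mu_a$ and mass zero.

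Entry $k$ now has a variance $s_k=\mu_a(1-\rho_k)$ and a mass $\pi_k$. One MLP of width $\cO(\min\{K,N\})$, applied to the rank, writes $\rho_k$, $1/s_k$, $\log s_k$ and $\max\{\log\pi_k,-B_1\}$ into all slots. We also compute~\eqref{eq:broadcast}.

\paragraph{Step 2: Invert once per cell.}
Let $E_a=\mu_a(\Sigma+\mu_aI)^{-1}$, $F_a=(\beta I-\Sigma)/(\beta+\mu_a)$ and $T=\lceil\log_2(\kappa m)\rceil$. By repeated squaring and Lemma~\ref{lem:matrix}, $\cO(T)$ layers represent the Newton--Schulz approximations
\[
\hat E_a=\frac{\mu_a}{\beta+\mu_a}\prod_{j<T}\big(I+F_a^{2^j}\big)=E_a\big(I-F_a^{2^T}\big).
\]
Since $0\preceq F_a\preceq(1-1/\kappa)I$, we have $0\preceq\hat E_a\preceq I$ and $\|\hat E_a^j-E_a^j\|\le j2^{-m}$.

\paragraph{Step 3: Evaluate likelihoods and ridge predictions.}
For an entry $k$ of cell $a$, apply~\eqref{eq:series} in that cell, and with $\rho=1/2$ in all earlier cells. This gives
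\begin{equation}\label{eq:telescope}
\log\frac{\det(\Sigma+s_kI)}{\det(\Sigma+\os I)}=-\sum_{j\ge1}\frac1j\Big(\rho_k^j\tr E_a^j+2^{-j}\sum_{a'<a}\tr E_{a'}^j\Big).
\end{equation}
Truncate~\eqref{eq:telescope} and the resolvent series in~\eqref{eq:series} at $j=m$, and replace each $E_a$ by $\hat E_a$. The errors are at most $2Ad\,2^{-m}$ and $6\cdot2^{-m}/\us$, respectively. Substituting into~\eqref{eq:bayes} and~\eqref{eq:loglik} gives numbers $\hat f_k$ and $\hat\cL_k$. For a suitable $m=\cO(\iota)$,
\[
|\hat f_k-f_{s_k}|\le\eta,\qquad|\hat\cL_k-\cL(s_k)|\le\eta .
\]
To compute them, first form the powers of each $\hat E_a$ and each $\rho_k$ up to exponent $P$, in $\cO(\log(2P))$ layers. Then process the indices $j$ in $m/P$ consecutive blocks. For one block, Lemma~\ref{lem:matrix} supplies the three scalars for each $\hat E_a^j$. Local products multiply them by the powers of $\rho_k$ and add them to running sums. Multiplying the current powers by $\hat E_a^P$ and $\rho_k^P$ moves to the next block. Each block takes $\cO(1)$ layers and $\cO(JP)$ heads.

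Define the true and computed logits
\[
\ell_k=\log\pi_k+\cL(s_k),\qquad\hat\ell_k=\max\{\log\pi_k,-B_1\}+\hat\cL_k .
\]

\paragraph{Step 4: Find an approximate maximum.}
Using $\cO(\log(2J))$ MLP layers of width $\cO(J)$, token $i$ computes the maximum $o_i$ of its own computed logits. A constant number of further layers compute
\[
q_i=\Big(1-\sum_j(o_j-o_i)_+\Big)_+,\quad \bar q_i=\sum_{j:\,x_{j1}<x_{i1}}q_j,\quad\lambda_i=(1-\bar q_i)_+-(1-\bar q_i-q_i)_+,\quad o=\sum_i\lambda_io_i .
\]
A maximizing token has $q_i=1$, so the nonnegative numbers $\lambda_i$ sum to one by telescoping. If $\lambda_i>0$, then $q_i>0$, and so $o_i>\max_jo_j-1$. Hence $\max_k\hat\ell_k-1\le o\le\max_k\hat\ell_k$.

\paragraph{Step 5: Exponentiate and normalize.}
Compute $v_k=\max\{\hat\ell_k-o,\log\eta\}\in[\log\eta,1]$. Let $\omega_k$ be the degree-$m$ Taylor polynomial of the exponential at $v_k$. For $m\ge8\log(1/\eta)$, we have $|\omega_k-e^{v_k}|\le2^{-m}\le\eta$. Evaluate it in blocks as in Step 3, as a polynomial in $v_k/\log(1/\eta)\in[-1,1]$. Its coefficients in this variable are at most $1/\eta$.

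We claim that $|\omega_k-e^{\ell_k-o}|\le C\eta$ for all entries. If $\log\pi_k\ge-B_1$, this follows from $|\hat\ell_k-\ell_k|\le\eta$. For the other entries, the heaviest atom shows that $o\ge-\log K'-B_0-2$. Our choice of $B_1$ then makes both $\hat\ell_k-o$ and $\ell_k-o$ at most $\log\eta$, which proves the claim. It also shows that the largest computed logit belongs to an entry of the first kind. Consequently
\[
e^{-\eta}\le\sum_ke^{\ell_k-o}\le K'e^{1+\eta}.
\]
There are $\cO(NJ)$ entries, so $Z=\sum_k\omega_k$ lies in $[1/2,4K']$ when $C_1$ is large.

Let $r$ be the value at $Z$ of the piecewise linear interpolant of $1/z$ at the powers of two. It satisfies $|1-Zr|\le1/8$, and needs MLP width $\cO(\log(2K'))=\cO(\min\{K,N\}+J)$. The update $r\leftarrow r(2-Zr)$ squares $1-Zr$. After $\cO(\log(2\iota))$ updates, $|r-1/Z|\le\eta$. Add $r\sum_k\omega_k\hat f_k$ to coordinate $d+1$, which is still zero in the last token. Since
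\[
f_{\Lambda'}=\frac{\sum_ke^{\ell_k-o}f_{s_k}}{\sum_ke^{\ell_k-o}},
\]
the error is at most $\eta$ times a fixed polynomial in $N,J,B_0$. These quantities are moderate and do not depend on $C_1$. A large enough $C_1$ makes the error at most $\eps/2$.

\paragraph{Size and magnitudes.}
The depth is $\cO(T+m/P+\log(2J\iota))=\cO(\log(\iota/\us)+\iota/P)$, since $J=\cO(\iota^2)$. At any time we use $\cO(JP)$ heads and $\cO(JP)$ registers of dimension at most $d$. The MLP widths were bounded above.

Every polynomial $p$ represented in Steps 2 and 3 has moderate degree, at most $m2^T$, and is moderate on $[0,\beta]$. Markov's inequality for polynomials gives
\[
\sup_{[0,\beta]}|p_1|\le\sup_{[0,\beta]}|p'|\le2(\deg p)^2\beta^{-1}\sup_{[0,\beta]}|p| ,
\]
so its register is moderate. The scalar registers and all coefficients are moderate by their definitions. We can therefore use one moderate $B$ in every application of Lemma~\ref{lem:prim}, and $\nrmp\theta$ is moderate. This proves Proposition~\ref{prop:main}.

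For Theorem~\ref{thm:bayes}, apply the proposition at accuracy $\delta=(\eps/(8U^2))^2$. By Lemma~\ref{lem:clip}, the excess risk is at most $8U^2\sqrt\delta=\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

Write $X=[tv,X']$, where $t>0$ and $\|v\|=1$. We vary $t$ and condition on $\mathcal F=(v,X',y,x_{N+1})$. Put
\[
B=(I+X'X'^\top/d)^{-1},\qquad\alpha=v^\top Bv\in(0,1],\qquad\zeta=v^\top By,
\]
and let $\chi$ be the first coordinate of $x_{N+1}$.

\paragraph{The Bayes predictor along the line.}
The Sherman--Morrison formula gives $(G+I)^{-1}=B-t^2Bvv^\top B/(d+\alpha t^2)$. By~\eqref{eq:bayes},
\begin{equation}\label{eq:rational}
(d+\alpha t^2)f_1(t)=c_0+\chi\zeta t+c_2t^2,
\end{equation}
where $c_0,c_2$ are real and depend only on $\mathcal F$. The conditional density of $t$ is
\[
\pi(t)\propto t^{N-1}e^{-t^2/2}(d+\alpha t^2)^{-1/2}\exp\Big(\frac{\zeta^2t^2}{2(d+\alpha t^2)}\Big),
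\]
so $(\log\pi)'(t)\ge-t-1$. For $t\le T$, this gives $1\ge\pi(t)\int_0^1e^{-(T+2)h}dh$, and hence $\pi(t)\le2(T+2)$.

Given $X$, the variable $\zeta$ is centered Gaussian with variance at least $\alpha$. Also $1/\alpha\le1+\tr G$ and $\E\tr G=\E t^2=N$. For suitable universal constants, with probability at least $3/4$,
\[
t\le T:=C\sqrt N,\qquad1/\alpha\le CN,\qquad|\chi\zeta|\ge c\sqrt\alpha .
\]
By Markov's inequality, $|\hat y-f_1|\le\sqrt{8\eps}$ with probability at least $3/4$. We can thus fix $\mathcal F$, satisfying the bounds on $\alpha$ and $\chi\zeta$, for which the set
\[
\mathcal T=\{t\in[0,T]:|\hat y(t)-f_1(t)|\le\sqrt{8\eps}\}
\]
has conditional probability at least $1/2$. Its Lebesgue measure is at least $1/(4T+8)$.

\paragraph{The transformer along the line.}
The input is affine in $t$. By induction, the tokens after layer $l$ are piecewise polynomial in $t$, of degree at most $3^l$. On each existing piece, layer $l$ applies the ReLU to $M(N+1)^2$ attention scores and then to $D'(N+1)$ MLP inputs. All have degree at most $3^l$. So the layer multiplies the number of pieces by at most $(1+3^lM(N+1)^2)(1+3^lD'(N+1))$. Clipping multiplies it by at most $1+2\cdot3^L$. With $Q=2Nd(1+M+D')$, the total number $\Pi$ of pieces satisfies $\log\Pi\le CL(L+\log Q)$.

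\paragraph{Comparison at a pole.}
Some piece meets $\mathcal T$ in a set of measure at least $h=1/((4T+8)\Pi)$. Let $q$ be the polynomial equal to $\hat y$ on that piece, and let $r(t)=(d+\alpha t^2)(f_1(t)-q(t))$. This is a polynomial of degree at most $k=3^L+2$. At $t_0=\mathrm i\sqrt{d/\alpha}$, identity~\eqref{eq:rational} gives $|r(t_0)|\ge|\operatorname{Im}r(t_0)|=|\chi\zeta|\sqrt{d/\alpha}\ge c$.

A set of measure at least $h$ contains $k+1$ points at mutual distance at least $h/(2k+2)$, by greedy selection. Lagrange interpolation at such points gives
\[
c\le|r(t_0)|\le(k+1)(d+T^2)\sqrt{8\eps}\,\Big(\frac{(2k+2)(T+|t_0|)}h\Big)^k .
\]
Since $|t_0|\le C\sqrt{Nd}$, taking logarithms yields $\log(1/\eps)\le C3^LL(L+\log Q)\le C4^L\log Q$. \qed

\section{Proofs for Section~\ref{sec:four}}

\subsection{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

For a finitely supported prior, let $\phi(\Lambda)=\inf_f\sum_s\Lambda_s\Reg_s(f)$. The infimum is attained at $f_\Lambda$, and $0\le\phi\le2U^2$.

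\begin{lemma}[From priors to simultaneous bounds]\label{lem:dual}
Let $r:\cS\to[0,2U^2]$ be either a constant or the function $s\mapsto\Reg_s(h)$ for a predictor with $|h|\le W$. Suppose that $\phi(\Lambda)\le\sum_s\Lambda_sr(s)$ for every finitely supported prior on $\cS$. Then a transformer of size $(\eps,P,|\cS|)$ has $\Reg_s(\hat y)\le r(s)+\eps$ for all $s\in\cS$.
\end{lemma}
\begin{proof}
Put $\tau=(\eps/(40U^2))^2$. Choose a $(\tau^2\us/\sqrt N)$-net $\cS_0\subseteq\cS$ of cardinality $k=e^{\cO(\iota)}$. Extend $\phi$ homogeneously to positive vectors indexed by $\cS_0$. For two such vectors,
\[
\sum_s(\Lambda'_s-\Lambda_s)\Reg_s(f_{\Lambda'})\le\phi(\Lambda')-\phi(\Lambda)\le\sum_s(\Lambda'_s-\Lambda_s)\Reg_s(f_\Lambda).
\]
By dominated convergence, $\Reg_s(f_\Lambda)$ is continuous in $\Lambda$. So $\phi$ is differentiable, with partial derivatives $\Reg_s(f_\Lambda)$.

Maximize $\phi(\Lambda)-\sum_s\Lambda_sr(s)+\frac\tau k\sum_s\log\Lambda_s$ over priors on $\cS_0$. The maximum is attained at a prior with positive weights. There, for some multiplier $\nu$,
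\[
\Reg_s(f_\Lambda)-r(s)+\frac\tau{k\Lambda_s}=\nu\qquad\text{for all }s\in\cS_0 .
\]
Averaging against $\Lambda$ gives $\nu\le\tau$. Hence $\Reg_s(f_\Lambda)\le r(s)+\tau$ and $\Lambda_s\ge\lambda:=\tau/(3U^2k)$ on $\cS_0$. Lemma~\ref{lem:cont} extends the first bound to $\Reg_s(f_\Lambda)\le r(s)+13U^2\tau$ on $\cS$.

Apply Proposition~\ref{prop:main} to $\Lambda$ at accuracy $\lambda\tau^2=e^{-\cO(\iota)}$, and let $g$ be the raw output. The event $|g-f_\Lambda|>\tau^2$ has $\P_s$-probability at most $\tau^2$ for $s\in\cS_0$. By the total variation bound, it has probability at most $2\tau^2$ for all $s\in\cS$. Lemma~\ref{lem:clip} now gives $\|\hat y-f_\Lambda\|_{L^2(\P_s)}\le5U\sqrt\tau$, with one clipping radius for all $s$. Since $\|f_\Lambda-f_s\|_{L^2(\P_s)}\le2U$,
\[
\Reg_s(\hat y)\le\Reg_s(f_\Lambda)+10U^2\sqrt\tau+13U^2\tau\le r(s)+\eps .\qedhere
\]
\end{proof}

Given a predictor $f$, let $h$ be its projection onto $[-W,W]$. Since $|f_s|\le W$, we have $\Reg_s(h)\le\Reg_s(f)$. Lemma~\ref{lem:dual} with $r(s)=\Reg_s(h)$ proves Theorem~\ref{thm:complete}. \qed

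\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\paragraph{Upper bound.}
Lemma~\ref{lem:dual}, with constant $r$ and $\eps\to0$, gives $\Reg^\star(\cS)\le\sup_\Lambda\phi(\Lambda)$. Fix a finitely supported prior $\Lambda$. Draw $s\sim\Lambda$ and $\cD\sim\P_s$. Then draw $s'$ from the posterior, independently of $s$ given $\cD$. The pair $(s,s')$ is i.i.d.\ given $\cD$, so
\begin{equation}\label{eq:replica}
\phi(\Lambda)=\tfrac12\E\big\|w_s-\E[w_s\mid\cD]\big\|^2=\tfrac12\E\big[\|w_s-w_{s'}\|^2\,1\{s<s'\}\big].
\end{equation}
Define
\[
\xi_i=\frac{z_i}{\sqrt{g_i+s}},\qquad\xi_i'=\frac{z_i}{\sqrt{g_i+s'}},\qquad u_i=\frac{s'-s}{g_i+s'},\qquad T=\sum_iu_i^2\xi_i^2 .
\]
The vector $\xi$ is standard Gaussian given $(X,s)$. Since $(s',\cD)$ has the same law as $(s,\cD)$, the vector $\xi'$ is standard Gaussian given $(X,s')$. By~\eqref{eq:bayes},
\begin{equation}\label{eq:diff}
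\|w_s-w_{s'}\|^2=\frac1d\sum_i\frac{g_i}{g_i+s}u_i^2\xi_i^2\le\frac Td .
\end{equation}
The relation $\xi_i'^2=(1-u_i)\xi_i^2$ gives the key identity
\begin{equation}\label{eq:key}
T=\sum_iu_i(\xi_i^2-1)-\sum_iu_i(\xi_i'^2-1).
\end{equation}

For fixed $(X,s)$, the vectors $u$ and $(u_i^2)_i$ trace nondecreasing paths from $0$ as $s'$ increases from $s$ to $\os$. Let $H_1,H_2$ be the variables of Lemma~\ref{lem:path} for these paths and $\xi$. For fixed $(X,s')$, the vector $u$ traces such a path as $s$ decreases from $s'$ to $\us$. Let $H_3$ be the variable for this path and $\xi'$. Then $H=H_1+H_2+H_3$ satisfies $\E[H^2\mid X]\le C$.

On $\{s<s'\}$ we have $0\le u_i\le1$. Thus~\eqref{eq:key} and the definition of $T$ give
\[
T\le H_1+H_3+\tfrac14\|u\|^2,\qquad\|u\|^2=T-\sum_iu_i^2(\xi_i^2-1)\le T+H_2+\tfrac18\|u\|^2 .
\]
Together these imply $\|u\|^2\le2H$ and $T\le2H$. By~\eqref{eq:replica} and~\eqref{eq:diff}, $\phi(\Lambda)\le C/d$. This settles the case $N\le4d$.

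Now let $N>4d$. Almost surely, exactly $N-d$ of the $g_i$ vanish. Their coordinates $u_i$ all equal $u_0=(s'-s)/s'$, so $u_0^2\le2H/(N-d)$ on $\{s<s'\}$. The other coordinates satisfy $u_i\le\varrho u_0$, where $\varrho=\min\{1,\os/\lambda_{\min}(\Sigma)\}$. Hence
\[
\|w_s-w_{s'}\|^2\,1\{s<s'\}\le\frac{2H\varrho^2}{N-d}\cdot\frac1d\sum_{i:\,g_i>0}\xi_i^2 .
\]
Cauchy--Schwarz given $X$ yields $\phi(\Lambda)\le C\,\E\varrho^2/N$. By~\eqref{eq:spectrum}, $\lambda_{\min}(\Sigma)\ge N/(16d)$ except with probability $e^{-N/32}\le C/N^2$. As $\os d\ge1$, we get $\E\varrho^2\le C\min\{1,(\os d/N)^2\}$. Thus $\phi(\Lambda)\le C\psi$.

\paragraph{Lower bound.}
Let $\gamma=\max\{1,N/d\}$, $s=\frac12\min\{\gamma,\os\}$ and $s'=s(1+N^{-1/2})$. Both variances lie in $[1/2,\os]$. By Lemma~\ref{lem:cont}, the two laws of $\cD$ are within total variation distance $8^{-1/2}<0.4$.

Under $\P_s$, the sum $\sum_ig_i\xi_i^2$ has the law of $\chi_N^2\chi_d^2/d$ with independent factors. Use $\P(\chi_k^2\le ck)\le\sqrt{ec}$ and~\eqref{eq:spectrum} with $t=3$. For a small universal $c$, the event
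\[
\mathcal A=\Big\{\max_ig_i\le25\gamma,\ \sum_ig_i\xi_i^2\ge cN\Big\}
\]
then has $\P_s$-probability at least $0.8$. On $\mathcal A$, the equality in~\eqref{eq:diff} gives
\[
\|w_s-w_{s'}\|^2\ge\frac{s^2}{Nd(26\gamma)^3}\sum_ig_i\xi_i^2\ge\frac{c'\,s^2}{d\gamma^3}\ge c''\psi .
\]
For any predictor $f$, we have $(f-f_s)^2+(f-f_{s'})^2\ge\frac12(f_s-f_{s'})^2$. Integrating first over $x_{N+1}$ and then over $\cD$, we obtain
\[
\Reg_s(f)+\Reg_{s'}(f)\ge\frac14\int_{\mathcal A}\|w_s-w_{s'}\|^2\min\{d\P_s,d\P_{s'}\}\ge\frac{0.8-0.4}4\,c''\psi .
\]
This proves the lower bound. \qed

\section{Proofs for Section~\ref{sec:pretrain}}\label{app:pretrain}

We prove Theorem~\ref{thm:pretrain}. Here $\|\cdot\|_2$ is the norm of $L^2(\P_\Lambda)$.

\paragraph{Reduction to bounded labels.}
The label $y_{N+1}$ has the law of $\sqrt{\|w_\star\|^2+s}$ times an independent standard Gaussian, so it is sub-exponential with scale $\cO(\sqrt{\os})$. Let $\bar y=\clip_R(y_{N+1})$, and let $\bar f$ be its conditional mean given the prompt. By the choice of $R$, all $n$ test labels equal their clipped versions with probability at least $1-\xi/2$. Moreover, $\|\bar f-f_\Lambda\|_2^2\le\E(\bar y-y_{N+1})^2\le\os/n$.

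The projections of the tokens do not affect the transformer of Proposition~\ref{prop:main} on its good event. Its prediction $f^\circ$ therefore satisfies $\|f^\circ-\clip_Rf_\Lambda\|_2^2\le n^{-2}+4R^2/n$. Since $|\bar f|\le R$, it follows that $\|f^\circ-\bar f\|_2^2\le CR^2/n$.

\paragraph{Uniform concentration.}
For norm bound $B\ge1$ and projection radius $\mathsf R\ge1$, the output is $(2B\mathsf R)^{\cO(L)}$-Lipschitz in $\theta$ for $\nrmp\cdot$, uniformly over inputs~\cite[Proposition J.1]{bai}. There are $L(3MD^2+2DD')$ parameters. So the class has an $(R/n)$-net in the supremum norm whose cardinality $\mathcal N$ satisfies
\[
\log\mathcal N=\cO\big(L^2(MD^2+DD')\iota\big)=\tO\big(d^2+d\min\{K,N\}\big).
\]
For $f$ in the class, let $\Delta_f=(f-\bar y)^2-(\bar f-\bar y)^2$. Then $|\Delta_f|\le4R^2$, $\E\Delta_f=\|f-\bar f\|_2^2$ and $\E\Delta_f^2\le16R^2\E\Delta_f$. Apply Bernstein's inequality on the net, and write $\hat\E$ for the sample mean. With probability at least $1-\xi/2$, every $f$ in the class satisfies
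\[
|\hat\E\Delta_f-\E\Delta_f|\le\tfrac12\E\Delta_f+CR^2\log(4\mathcal N/\xi)/n .
\]
When no label is clipped, $\hat\E\Delta_{\hat f}\le\hat\E\Delta_{f^\circ}$. Hence $\|\hat f-\bar f\|_2^2\le3\|f^\circ-\bar f\|_2^2+CR^2\log(4\mathcal N/\xi)/n$. Combining this with the bound on $\|\bar f-f_\Lambda\|_2$ proves the theorem. \qed

\end{document}
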